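# The Tenfold Way for Networks with Unitary Disorder: Universality at Large $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary network is the product of a fixed unitary matrix with a block-diagonal matrix whose $N\times N$ blocks are Haar unitaries or their inverses, transposes or complex conjugates. The same Haar matrix may occur any number of times. We consider networks of fixed size without backscattering, a trace condition on the amplitudes joining a block to its inverse. All their local eigenphase correlations are determined as $N\to\infty$ along the multiples of a fixed even integer. For an irreducible network the limit depends only on the Altland–Zirnbauer class, which is found by finite-dimensional linear algebra. All ten classes occur: three give Dyson's bulk statistics and seven give hard-edge statistics. Irreducible networks not related by isomorphism, inversion, transposition or conjugation are asymptotically independent, even when built from the same Haar matrices. The proof combines Zirnbauer's color-flavor transformation with determinant inequalities that control the massive modes on the entire noncompact integration manifold.

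## I. Introduction

The level statistics of a chaotic system are believed to depend only on its symmetries. Dyson [1] found three symmetry classes, and chiral and particle-hole symmetries raise the number to ten [2,3]. The classification is a theorem of algebra, but showing that a given model has the statistics of its class is a problem in analysis. In the supersymmetry method [4] one must prove that a superintegral concentrates on its zero modes. For the Gaussian ensembles these modes form ten families of symmetric superspaces [5].

For models defined by a unitary operator, the superintegral is supplied by Zirnbauer's generalized Hubbard–Stratonovich, or color-flavor, transformation [6]. To reach the Circular Orthogonal Ensemble, Ref. [6] replaces $UU^{\rm T}$ by the product of a fixed $2\times2$ matrix with ${\rm diag}(U,U^{\rm T})$, and makes a saddle-point approximation. What becomes of this construction if the $2\times2$ matrix is replaced by an arbitrary unitary matrix, and the pair $U,U^{\rm T}$ by an arbitrary list of Haar matrices with their inverses, transposes and conjugates? The resulting models include $N$-channel networks on finite graphs, their Bogoliubov–de Gennes versions, and matrix words such as $U^2\bar UU^{-1}$. Their blocks can be strongly dependent, and in general no joint eigenvalue density is available.

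We answer the question for networks of fixed size, under the trace condition (2) and a divisibility condition on $N$. Exactly ten limits occur for irreducible networks. The main new step is a pair of inequalities showing that the superintegrand is essentially largest on the matrices generated by the symmetries of the network. The limiting integral never has to be evaluated, since it can be compared with that of one solvable network in each class.

Universality for quantum graphs has been derived at a physical level of rigor, by the color-flavor transformation [7] and, for the non-Dyson classes, from periodic orbits [8]. Shcherbina [9] proved GUE statistics by supersymmetry for Gaussian band matrices with a fixed number of blocks. Guionnet, Huang and Wang [10] recently proved GOE and GUE bulk universality for noncomposite polynomials in Wigner matrices, at all but finitely many energies. For words in Haar matrices there are limit theorems and expansions for traces [11], small-ball estimates [12], and an exact one-level density for the commutator [13]. These works do not give a universality theorem covering the ten classes. Seven of the classes are visible only at exceptional points of the spectrum, which bulk theorems exclude.

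Section II defines the networks and states the result. Section III proves it, with the two inequalities deferred to the Appendix. Section IV identifies the ten limits and treats words as an example. Section V reviews the hypotheses.

## II. Unitary Networks and Their Symmetry Classes

Let $U_1,\dots,U_r$ be independent Haar matrices in ${\rm U}(N)$. A *label* is one of the symbols $U_a,U_a^{-1},U_a^{\rm T},\bar U_a$. We fix $m\ge1$ and always take $N$ to be a multiple of $2m$.

A *network* $(T,u)$ consists of labels $u_1,\dots,u_L$, with repetitions allowed, and a unitary matrix $T$ made of $L\times L$ blocks $T_{ij}$ of size $m\times m$. These data do not depend on $N$. The evolution operator is the $NL\times NL$ matrix
$$W=(T\otimes1_{N/m})\,{\rm diag}(u_1,\dots,u_L).\tag{1}$$
We assume throughout that there is *no backscattering*:
$${\rm Tr}\,T_{ij}=0\quad\text{whenever the labels satisfy } u_i=u_j^{-1}.\tag{2}$$
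This condition is void if no label occurs together with its inverse.

A *morphism* from $(T,u)$ to $(T',u')$ is a matrix $k:\mathbb C^L\to\mathbb C^{L'}$ such that $k_{ij}=0$ unless $u'_i=u_j$, and $kT=T'k$. Here $k$ acts trivially on $\mathbb C^m$. A network is *irreducible* if its only endomorphisms are scalars. Adjoints of morphisms are morphisms. Therefore Schur's lemma holds, and every network is unitarily isomorphic to a direct sum of irreducible ones, which again satisfy (2).

Every network has three *images*: its inverse $(T^{-1},u^{-1})$, its transpose $(T^{\rm T},u^{\rm T})$ and its conjugate $(\bar T,\bar u)$. Unitary morphisms to these are called a chiral symmetry $\Gamma$, a time-reversal symmetry $\Theta$ and a particle-hole symmetry $\Xi$, respectively.

For an irreducible network each of the three, if present, is unique up to a phase, and any two produce the third. Since $\Theta^{\rm T}$ and $\Xi^{\rm T}$ are again symmetries of the same kind, we have
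$$\Theta^{\rm T}=\eta_\Theta\Theta,\qquad\Xi^{\rm T}=\eta_\Xi\Xi,\qquad\eta_\Theta,\eta_\Xi\in\{\pm1\}.$$
This gives the ten classes below, where $0$ denotes an absent symmetry.

| Class | $\eta_\Theta$ | $\eta_\Xi$ | $\Gamma$ | Model $w$ | $\beta$ | $\alpha$ |
|---|---|---|---|---|---|---|
| A | 0 | 0 | 0 | $U$ | 2 | |
| AI | $+$ | 0 | 0 | $S_+$ | 1 | |
| AII | $-$ | 0 | 0 | $\mathcal C^{-1}S_-$ | 4 | |
| AIII | 0 | 0 | yes | $sUsU^{-1}$ | 2 | 1 |
| BDI | $+$ | $+$ | yes | $sS_+sS_+^{-1}$ | 1 | 0 |
| CI | $+$ | $-$ | yes | $-sS_+sS_+^{-1}$ | 1 | 1 |
| CII | $-$ | $-$ | yes | $sS_-sS_-^{-1}$ | 4 | 3 |
| DIII | $-$ | $+$ | yes | $-sS_-sS_-^{-1}$ | 4 | 1 |
| D | 0 | $+$ | 0 | $U\bar U$ | 2 | 0 |
| C | 0 | $-$ | 0 | $-U\bar U$ | 2 | 2 |

Here $s=\sigma_z\otimes1$, $\mathcal C=i\sigma_y\otimes1$, $S_+=UU^{\rm T}$ and $S_-=U\mathcal CU^{\rm T}$. The first three models are Dyson's circular ensembles. The others are Jacobi ensembles, with repulsion exponent $\beta$ between levels and $\alpha$ from the eigenphase zero (Sec. IV).

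Consider irreducible networks $\mathcal N_1,\dots,\mathcal N_p$ built from the same $U_a$, with sizes $L_i$ and evolution operators $W_i$. Call them *unrelated* if none is isomorphic to another one or to an image of another one. Put $N_i=NL_i$, and for ${\rm Re}\,x^\pm_{il}>0$ define
$$F_N(x,y)=\mathbb E\prod_{i=1}^p\prod_{l=1}^n
\frac{{\rm Det}(1-e^{-y^+_{il}/N_i}W_i)\;{\rm Det}(1-e^{-y^-_{il}/N_i}W_i^\dagger)}
{{\rm Det}(1-e^{-x^+_{il}/N_i}W_i)\;{\rm Det}(1-e^{-x^-_{il}/N_i}W_i^\dagger)}.\tag{3}$$
Let $\xi_i(f)=\sum f(t)$, summed with multiplicity over all real $t$ for which $e^{2\pi it/N_i}$ is an eigenvalue of $W_i$.

**Theorem.** *For each $n$ and each of the ten classes there is a function $\Phi_{\rm class}$ with the following property. Let $\mathcal N_1,\dots,\mathcal N_p$ be fixed, irreducible, unrelated networks satisfying (2), and let $N\to\infty$ through multiples of $2m$. Then for every $\varepsilon>0$, locally uniformly in $x$ and $y$,*
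$$F_N(x,y)=\prod_{i=1}^p\Phi_{{\rm class}(\mathcal N_i)}(x_i,y_i)+O(N^{-1/2+\varepsilon}).\tag{4}$$
*All joint moments of the $\xi_i(f)$, for continuous $f$ of compact support, converge. The limits factorize over $i$, and each factor equals the corresponding limit for the model $w$ of that class, with eigenphases measured in units of $2\pi/N$.*

Any other point $\zeta$ of the unit circle is reached by replacing $T$ with $\zeta^{-1}T$. Passing to an image preserves or reflects the eigenphases. The theorem thus also describes every reducible network satisfying (2). Its local spectrum is a superposition of independent standard ones, each rescaled and possibly repeated or reflected.

## III. Reduction to the $\sigma$ Model

### A. Color-Flavor Transformation

We first state the result imported from [6]. Let $J={\rm diag}(1_{b|b},-1_{b|b})$, let $Z$ be a supermatrix anticommuting with $J$, and put $Q=(1+Z)J(1+Z)^{-1}$. This is a dense chart of Efetov's unitary $\sigma$-model space. Its *ordinary points*, obtained by setting the Grassmann variables to zero, are pairs $Q=(Q_{\rm B},Q_{\rm F})$ with
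$$Q^2=1,\qquad Q_{\rm B}J>0,\qquad Q_{\rm F}=Q_{\rm F}^\dagger,\qquad{\rm Tr}\,Q_{\rm F}=0.$$
In the chart, $Z_{\rm B}$ is hermitian of norm less than one and $Z_{\rm F}$ is antihermitian. Let $DQ$ be the global invariant Berezin measure, which is flat in the chart. For all $N$ sufficiently large in terms of $b$,
$$\int_{{\rm U}(N)}dU\,\exp(\bar\phi\,U^J\phi)=c_N\int DQ\;{\rm SDet}^N(1+Z)\,\exp(\bar\phi Z\phi),\tag{5}$$
as power series in the independent variables $\phi,\bar\phi$. Here $U^J$ acts as $U^{\pm1}$ where $J=\pm1$. This is Eq. (3) of [6]; its range of validity is examined in [14].

The constant $c_N$ has a finite limit by Laplace's method. Indeed, on ordinary points ${\rm SDet}(1+Z)$ has a unique maximum at $Z=0$. Its Hessian there is nondegenerate in all variables, and the even and odd variables are equal in number.

Now let $(T,u)$ denote the direct sum of the $\mathcal N_i$ and all their images. Write $\Lambda$ for its underlying space, of dimension $4\sum L_i$, and put $V=\Lambda\otimes\mathbb C^{n|n}$. Define a diagonal matrix $h$ on $V$ by
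$$h={\rm diag}(x_i^\pm;y_i^\pm)/N_i,$$
with the upper sign on $\mathcal N_i$ and its transpose, and the lower sign on its inverse and conjugate. The $x$ occupy the bosonic sector. Put $T_h=e^{-h}T$.

We write $\Psi\in V\otimes\mathbb C^N$ as $(\psi,\bar\psi)$. The part $\psi$ belongs to the networks and their inverses, and $\bar\psi$ to the transposes of these. Let $X^\sharp$ be the adjoint for the bilinear form $\langle\Psi,\Psi'\rangle=\bar\psi\psi'+\bar\psi'\psi$. On ordinary matrices, $\sharp$ is transposition followed by conjugation with a signed permutation, so it commutes with $\dagger$. The matrices $T$, $h$ and $u={\rm diag}(u_j)$ are $\sharp$-invariant.

If $X=X^\sharp$, the Gaussian average of $\exp\frac12\langle\Psi,X\Psi\rangle$ with covariance $tT_h$ is the formal power series ${\rm SDet}^{-1/2}(1-tT_hX)$. For $X=u$ every determinant in (3) occurs twice, so at $t=1$ this is the integrand of (3).

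Give the labels $U_a^{\pm1}$ the *letter* $a$ and the labels $\bar U_a^{\pm1}$ the letter $\bar a$, where $U_a^{\rm T}=\bar U_a^{-1}$. Let $J$ be the diagonal matrix of exponents. Then $V=\bigoplus_a(V_a\oplus V_{\bar a})$, the form pairs $V_a$ with $V_{\bar a}$, and $J^\sharp=-J$. Both eigenspaces of $J$ in $V_a$ have the same dimension $(b_a|b_a)$. Since
$$\tfrac12\langle\Psi,u\Psi\rangle=\sum_{a=1}^r\langle\Psi_{\bar a},U_a^J\Psi_a\rangle,$$
we can apply (5) to each $U_a$. This replaces $u$ by $Z=\sum_a(Z_a+Z_a^\sharp)$.

Call a matrix on $V$ *admissible* if it is block diagonal with respect to the letters, and set $X^\flat=JX^\sharp J$. The matrix $Q=(1+Z)J(1+Z)^{-1}$ is admissible and obeys $Q^\flat=-Q$. It ranges over a product $\mathcal X$ of Efetov spaces, one for each $U_a$. With $N'=N/2m$ we obtain
$$F_N=c_N\int_{\mathcal X}DQ\;{\rm SDet}^{-N'}M_h(Q),\qquad M_h=\tfrac12(1+JQ)-\tfrac12T_h(1-JQ).\tag{6}$$
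Here $c_N$ is again bounded, $M_h$ acts on $V\otimes\mathbb C^m$, and we used $M_h(1+Z)=1-T_hZ$.

To justify (6), and for later estimates, put $\kappa=\|Q_{\rm B}J\|\ge1$. Cover $\mathcal X$ by finitely many translates of the $Z$ chart under fermionic unitary matrices, with $Z_{\rm F}$ bounded in each. Take a partition of unity consisting of smooth functions of $Q_{\rm FF}$. In each chart the measure is flat, the ordinary coordinates are bounded, and all derivatives of $Q$ are bounded by powers of $\kappa$. A Berezin integral is therefore bounded by the supremum, over ordinary points, of a power of $\kappa$ times finitely many derivatives of the integrand.

Now replace $T_h$ by $tT_h$ in (6). Note that
$${\rm SDet}^{-1}M={\rm Det}(M_{\rm FF}-M_{\rm FB}M_{\rm BB}^{-1}M_{\rm BF})/{\rm Det}\,M_{\rm BB}.\tag{7}$$
The bosonic part of $T_h$ is a strict contraction, and ${\rm Det}(1+Z_{\rm B})\le4/\kappa$. For fixed $N$ we thus have $|{\rm Det}\,M_{\rm B}|\ge{\rm const}\times\kappa$ on a disc in $t$ of radius greater than one. For large $N$ the integral converges and is holomorphic on that disc, as is the Haar average. Their Taylor coefficients agree by (5), which proves (6).

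### B. Geometry of the Saddle-Point Manifold

Split an admissible matrix as $X=X'+X''$, where $X'$ commutes and $X''$ anticommutes with $J$. On two copies of $V\otimes\mathbb C^m$ define
$$\hat X=\begin{pmatrix}X'&X''\\X''&X'\end{pmatrix},\quad
\tau=\begin{pmatrix}0&T\\T^{-1}&0\end{pmatrix},\quad
\Sigma=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\Delta=\begin{pmatrix}1&0\\0&e^{-h}\end{pmatrix}.$$
The map $X\mapsto\hat X$ is unitarily equivalent to $X\mapsto X\oplus X$. The hermitian involutions $\tau$ and $\Sigma$ anticommute.

Let $\mathfrak M$ be the algebra generated by $\Sigma$ and all $\hat X$. It contains $\Delta$. Because $X''$ only connects mutually inverse labels, condition (2) gives
$${\rm STr}\,\tau R=0\qquad(R\in\mathfrak M).\tag{8}$$
The same holds for the ordinary trace in each sector.

Next introduce
$$D=(1,\,-T),\qquad G=\frac12\begin{pmatrix}1+JQ\\1-JQ\end{pmatrix},\qquad G^\vee=\tfrac12(1+QJ,\;1-QJ),\qquad\mathcal Q=\widehat{QJ}\,\Sigma.$$
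Direct multiplication gives $\mathcal Q^2=1$ and
$$M_h=D\Delta G,\quad DD^\dagger=2,\quad D^\dagger D=1-\tau,\quad G^\vee G=1,\quad GG^\vee=\tfrac12(1+\mathcal Q).\tag{9}$$
For invertible admissible $k$ it also gives
$$G(kQk^{-1})=\hat k\,G(Q)\,k^{-1}.\tag{10}$$

At an ordinary point let $\delta_{\rm B}$ and $\delta_{\rm F}$ be the Hilbert–Schmidt norms of $[\tau,\widehat{QJ}]$ in the two sectors, and put $\delta=\delta_{\rm B}+\delta_{\rm F}$. From now on $c,C$ are positive constants depending only on the networks, on $n$, and on a compact set of parameters $x,y$. With $d$ the dimension of $M_{\rm B}$, the Appendix proves
$$\begin{aligned}
|{\rm Det}\,M_{h,\rm B}|^2&\ge(1-C/N)\left(1+c\,\delta_{\rm B}^2/\kappa^2+c\,\kappa^{1/d}/N\right),\\
|{\rm Det}\,M_{h,\rm F}|^2&\le(1+C/N)\,e^{-\delta_{\rm F}^2/32}.
\end{aligned}\tag{11}$$

These bounds single out the set
$$\mathcal Y=\{Q\in\mathcal X:QJ\in\mathfrak A\},\qquad\mathfrak A=\{k\text{ admissible}:[\tau,\hat k]=0\}.$$
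Explicitly, an admissible $k$ lies in $\mathfrak A$ when
$$k'T=Tk',\qquad k''T^{-1}=Tk''.\tag{12}$$
Hence $\mathfrak A=\mathfrak A_0\otimes{\rm End}\,\mathbb C^{n|n}$, where $\mathfrak A_0\subset{\rm End}\,\Lambda$ is closed under $\dagger$ and so is a sum of full matrix algebras. The algebra $\mathfrak A$ is stable under $\sharp$ and under conjugation by $J$.

The supergroup $K=\{k\in\mathfrak A:k^\flat k=1\}$ acts by conjugation and preserves $DQ$. Invariance under $K$ will mean invariance under its Lie superalgebra and under the ordinary subgroup $K_{\mathbb R}$ given by $k_{\rm B}^\dagger Jk_{\rm B}=J$ and $k_{\rm F}^\dagger k_{\rm F}=1$. We need three facts.

**(i) At $h=0$ the integrand is $K$-invariant, and it is stationary on $\mathcal Y$.** For invertible $k\in\mathfrak A$ we have $D\hat k=k_1D$, with $k_1=\frac12D\hat kD^\dagger$. By (10), conjugating $Q$ by $k$ multiplies ${\rm SDet}^{-1}M_0$ by the character ${\rm SDet}\,k/{\rm SDet}\,k_1$. Its differential is $\frac12{\rm STr}\,\tau\hat X=0$. The invertible elements of $\mathfrak A$ form a connected group, so the character is trivial.

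On $\mathcal Y$ the matrix $\tau$ anticommutes with $\mathcal Q$. Then (9) gives $G^\vee\tau G=0$, and therefore $M_0^{-1}=G^\vee D^\dagger$. Under conjugation by $e^X$, for any admissible $X$, the first variation of $\ln{\rm SDet}\,M_0$ is
$$\tfrac12{\rm STr}\,(1-\tau)\hat X(1+\mathcal Q)-{\rm STr}\,X=0.$$
Here we used (8) and ${\rm STr}\,\hat X\mathcal Q=0$. In the same way, the term of $\ln{\rm SDet}\,M_h$ linear in $h$ is
$$-\tfrac14{\rm STr}\,(1-\tau)(1-\Sigma)\hat h(1+\mathcal Q)=\tfrac12{\rm STr}\,h(QJ-1).$$
These traces include the factor $\mathbb C^m$. Multiplication by $-N'$ gives the $N$-independent function
$$\ell(Q)=-\tfrac14\,{\rm STr}_V\,Nh\,(QJ-1).\tag{13}$$

**(ii) The set $\mathcal Y$ is a finite union of $K$-orbits. The orbit $\mathcal Y_0$ of $J$ has superdimension zero, and all others have negative superdimension.** Superdimension means even dimension minus odd dimension.

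Near an ordinary point $Q_*\in\mathcal Y$, write $Q=Q_*e^X$, where $X$ is admissible, $X^\flat=-X$ and $XQ_*=-Q_*X$. Then $Q\in\mathcal Y$ exactly when $X\in\mathfrak A$, in which case $Q=e^{-X/2}Q_*e^{X/2}$ lies on the orbit of $Q_*$. It remains to classify the ordinary points. The bosonic sector is a single orbit, because $k=(Q_{\rm B}J)^{1/2}$ belongs to $K_{\mathbb R}$ and carries $J$ to $Q_{\rm B}$.

Write $\mathfrak A=\bigoplus_e{\rm End}\,E_e$. Every $E_e$ has superdimension zero, and conjugation by $J$ permutes the summands. On a summand that it fixes, it agrees with conjugation by a hermitian involution $J_e\in\mathfrak A_0$. There $Q=(JJ_e)q_e$, where $JJ_e$ commutes with the summand and $q_e\in{\rm End}\,E_e$ is an involution. Let the two eigenspaces of $q_e$ have superdimensions $\pm\nu_e$. At $Q=J$ all $\nu_e$ vanish.

Two fermionic points $Q,\tilde Q$ with the same $\nu_e$ are conjugate under a unitary $k\in\mathfrak A$. On a fixed summand this is the spectral theorem. On an exchanged pair, with central projections $P,P'$, take $k=P+\tilde QQP'$. The unitary matrix $z=k^\flat k$ commutes with $Q$ and satisfies $z^\flat=z$. Choose a square root that is a polynomial in $z$. Then $kz^{-1/2}\in K_{\mathbb R}$ also conjugates $Q$ to $\tilde Q$. So the integers $\nu_e$ determine the orbit.

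To count dimensions, consider the solutions of $X^\flat=-X$ in a $\flat$-stable sum of algebras ${\rm End}\,E$. Write $\sigma$ for the superdimension of $E$. A summand moved by $\flat$ contributes $\sigma^2/2$ to the superdimension of the solution space. A summand preserved by $\flat$ gives an orthosymplectic algebra, and contributes $\sigma(\sigma\mp1)/2$ according to the symmetry of its form.

For $\mathfrak A$ itself the total is zero. In the centralizer of $Q$, the only nonzero values of $\sigma$ are the pairs $\pm\nu_e$. If $\flat$ preserves one member of such a pair, it preserves both, and their forms have the same symmetry. The linear terms therefore cancel. The orbit of $Q$ has superdimension $-\nu$, where
$$\nu=\sum_e\nu_e^2.\tag{14}$$
This proves (ii).

**(iii) The triple $(K,\mathcal Y_0,\ell)$ splits over the networks, and each factor depends only on the class.** Let $I$ exchange every summand of $\Lambda$ with its inverse image, by the identity matrix. By (12), $\mathfrak A_0=\mathfrak E\oplus I\mathfrak E$, where $\mathfrak E$ is the endomorphism algebra of $(T,u)$. Conjugation by $J$ is $+1$ on $\mathfrak E$ and $-1$ on $I\mathfrak E$. Since the networks are unrelated, Schur's lemma splits $\mathfrak A_0$ over $i$.

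For a single network, $\mathfrak E$ consists of $4\times4$ block matrices. Each block is zero or a multiple of one of
$$1,\quad\Gamma,\quad\Gamma^{\rm T},\quad\Theta^{\pm1},\quad\Xi^{\pm1},$$
in a pattern determined by the symmetries present. We may normalize $\Gamma^2=1$. If all three symmetries exist, we take $\Xi=\Theta\Gamma$, which gives $\Gamma^{\rm T}\Theta=\eta_\Theta\eta_\Xi\Theta\Gamma$. Products, adjoints and transposes of blocks are then determined by the class. So is the functional $L^{-1}{\rm Tr}$, since it vanishes on $I\mathfrak E$ and the diagonal blocks of $\mathfrak E$ are scalars.

Two networks of one class thus have isomorphic algebras $\mathfrak A$. The isomorphism respects $\dagger$, $\sharp$, conjugation by $J$, the functional $L^{-1}{\rm STr}_V$, and the element $NLh\in\mathfrak A$. These data define $K$, the orbit $QJ=k\,Jk^{-1}J$, and $\ell$. (q.e.d.)

### C. Large-$N$ Limit

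Put $\lambda=N^\varepsilon$ with $\varepsilon$ small. The exponents of $\lambda$ below do not depend on $\varepsilon$.

By (7) and (11), the derivatives of the integrand of (6), up to any fixed order, are bounded by
$$(N\kappa)^C\,\left|{\rm Det}\,M_{h,\rm F}/{\rm Det}\,M_{h,\rm B}\right|^{N'-C}.$$
By (11), this is uniformly smaller than every power of $1/N$ outside the region
$$\kappa\le\lambda,\qquad\delta\le\lambda^2N^{-1/2}.\tag{15}$$

Let $\pi$ be the orthogonal projection onto $\mathfrak A$ for the form ${\rm STr}\,XY$. It commutes with $\dagger$, with $\sharp$, with conjugation by $J$, and with multiplication by elements of $\mathfrak A$. For an ordinary point in (15), set $Q_1=\pi(QJ)J$. Since $\mathfrak A$ is the kernel of a fixed linear map, $\|Q-Q_1\|\le C\delta$.

The involution $Q_1(Q_1^2)^{-1/2}$ lies within $\lambda^CN^{-1/2}$ of $Q$. It inherits the linear symmetry conditions of $Q$. By proximity it also has the required positivity and signatures, so it belongs to $\mathcal Y$. The region (15) is therefore within Riemannian distance $\lambda^CN^{-1/2}$ of $\mathcal Y$.

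Near $\mathcal Y$ we use the $K$-equivariant normal coordinates
$$Q=Q_*e^X,\qquad Q_*\in\mathcal Y,\quad X^\flat=-X,\quad XQ_*=-Q_*X,\quad\pi X=0,\tag{16}$$
with $X$ admissible. The differential of this map is invertible at $X=0$. The coordinates are valid on a tube of fixed radius, because the fermionic part of $\mathcal Y$ is compact and the bosonic part is complete and totally geodesic in a symmetric space of noncompact type.

The invariant ${\rm STr}\,X^2$ is positive definite on ordinary normal vectors. Since $\mathcal X$ has superdimension zero, the fibers of (16) have the superdimension $\nu$ given by (14).

Put $X=Y/\sqrt N$. Let $\chi$ be a smooth function equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For a sufficiently large constant $C_1$, we may insert
$$\chi\big({\rm Tr}(Q_*J)_{\rm BB}/\lambda^2\big)\;\chi\big({\rm STr}\,Y^2/\lambda^{C_1}\big)\tag{17}$$
into (6), with an error smaller than every power of $1/N$. The integrand now has compact support, so the change of variables (16) produces no boundary terms.

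The remaining estimates can be made in one fixed chart for each orbit. Indeed, the support of (17) is covered by at most $\lambda^C$ translates of such charts, under elements $k\in K_{\mathbb R}$ of norm at most $C\lambda$. By (10), translation only replaces $\Delta-1=O(1/N)$ by its conjugate under $\hat k$. Taylor's formula and fact (i) give
$$-N'\ln{\rm SDet}\,M_h=i\theta_N+S(Y)+\ell(Q_*)+O(\lambda^CN^{-1/2}),$$
$$DQ=N^{-\nu/2}\,D\mu\;\big(1+O(\lambda^CN^{-1/2})\big).$$
The error bounds hold together with any fixed number of derivatives. Here $S$ is a $K$-invariant quadratic form on the fibers, and $D\mu$ is a $K$-invariant Berezin measure that is constant along the fibers. Neither depends on $x,y$.

The constant $\theta_N$ is real, because $M_{0,\rm F}$ is unitary on $\mathcal Y$ by (A1). It can be taken to be zero on $\mathcal Y_0$, because $M_0(J)=1$. At ordinary points we have ${\rm Re}\,S\le0$, by letting $N\to\infty$ in (11). We also have ${\rm Re}\,\ell\le C-c\kappa$, by (13).

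The errors in these expansions therefore contribute $O(\lambda^CN^{-1/2})$ to (6). So does every orbit other than $\mathcal Y_0$, since it has $\nu\ge1$.

Over $\mathcal Y_0$, integrate $D\mu\,e^S\chi({\rm STr}\,Y^2/\lambda^{C_1})$ along the fibers. The result is a $K$-invariant Berezin measure on $\mathcal Y_0$, of size $O(\lambda^C)$ and independent of $x,y$. An invariant measure on an orbit is determined by its value at one point, so this is a multiple of a fixed invariant measure $DQ_*$. The first cutoff in (17) can be removed because $e^\ell$ decays exponentially in $\kappa$. We arrive at
$$F_N(x,y)=\gamma_N\int_{\mathcal Y_0}DQ_*\,e^{\ell(Q_*)}+O(\lambda^CN^{-1/2}),\tag{18}$$
with $\gamma_N$ independent of $x,y$.

When all $x$ and $y$ equal one, $F_N=1$. Hence the integral in (18) is nonzero there, and we normalize $DQ_*$ to make it one. Then $\gamma_N=1+O(\lambda^CN^{-1/2})$.

For a single network, fact (iii) shows that the normalized integral depends only on the class. We call it $\Phi_{\rm class}$. For several networks, $DQ_*$ is the product of the individual measures, by uniqueness. Since $\varepsilon$ was arbitrary, (4) follows.

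### D. Correlation Functions

For ${\rm Re}\,x>0$ put $p_x(t)=2\,{\rm Re}\,x/|x-2\pi it|^2$. Poisson summation gives
$$\xi_i(p_x)=1+\partial_y\ln{\rm Det}(1-e^{-y/N_i}W_i)\big|_{y=x}+\partial_y\ln{\rm Det}(1-e^{-y/N_i}W_i^\dagger)\big|_{y=\bar x}.$$
Each joint moment of order $n$ of these variables is thus a sum of derivatives of $F_N$ at $y=x$. By (4) and Cauchy's formula it converges, and its limit factorizes into terms fixed by the classes.

Multiply an $n$th moment measure of the point processes $\xi_i$ by $\prod_jp_1(t_j)$. This gives positive measures of bounded mass on the torus $(\mathbb R\cup\{\infty\})^n$. Under a Cayley map, the functions $p_x/p_1$ become the Poisson kernels of the disc, whose span is dense in the continuous functions on the circle. The measures therefore converge weakly, to limits that factorize and depend only on the classes. It remains to identify one network in each class.

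## IV. Circular and Jacobi Ensembles as Networks

A word $w=d_1u_1\cdots d_Lu_L$ with constants $d_j\in{\rm U}(m)$ defines a cyclic network. Its only nonzero blocks are $T_{j-1,j}=d_j$, with indices modulo $L$. Since ${\rm Det}(1-zW)={\rm Det}(1-z^Lw)$, the rescaled eigenphases of $W$ and $w$ coincide.

In each model of the table the labels are distinct and the cycle connects them, so the network is irreducible. Condition (2) holds because ${\rm Tr}\,s=0$. The following symmetries are checked directly, and the labels exclude any others.

- The word $U$ has none.
- The words $S_+$ and $\mathcal C^{-1}S_-$ have $\Theta=\sigma_x$ and $\Theta=i\sigma_y$, respectively.
- The word $sUsU^{-1}$ has $\Gamma=\sigma_x$.
- The words $\pm U\bar U$ have $\Xi=T$, with $T^{\rm T}=\pm T$.

The remaining four words are $\zeta sS_\eta sS_\eta^{-1}$ with $\zeta,\eta=\pm1$. Their labels are $(U,U^{\rm T},\bar U,U^{-1})$. Their constants are $(\zeta s,g,s,\eta g)$, where $g=1$ or $\mathcal C$ satisfies $g^{\rm T}=\eta g$. They have the symmetries
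$$\Theta=\begin{pmatrix}0&1&0&0\\\eta&0&0&0\\0&0&0&\zeta\eta\\0&0&\zeta&0\end{pmatrix},\qquad
\Xi=\begin{pmatrix}0&0&1&0\\0&0&0&\eta\\\zeta\eta&0&0&0\\0&\zeta&0&0\end{pmatrix},$$
so $\eta_\Theta=\eta$ and $\eta_\Xi=\zeta\eta$. Each model is therefore in its stated class, and the theorem is proved. (q.e.d.)

The eigenphase laws of the seven non-Dyson models are classical. The matrix $sSsS^{-1}$ is a product of two reflections. Its eigenphases are $\pm\varphi_j$, where $t_j=\sin^2(\varphi_j/2)$ are the transmission eigenvalues of $S$ between the eigenspaces of $s$.

For $S=S_+,U,S_-$ these have the density $\prod_{i<j}|t_i-t_j|^\beta\prod_jt_j^{\beta/2-1}$ with $\beta=1,2,4$, each level being double when $\beta=4$ [15]. For the last case, note that $S_-$ becomes a matrix of the Circular Symplectic Ensemble on right multiplication by a symplectic unit commuting with $s$. In terms of $\varphi_j\in(0,\pi)$ the density is proportional to
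$$\prod_{i<j}|\cos\varphi_i-\cos\varphi_j|^\beta\prod_j\sin^{\beta-1}(\varphi_j/2)\cos(\varphi_j/2).$$

For $U\bar U$ with $N$ even, the Weyl integration formula for twisted conjugacy classes [16] gives eigenphases $\pm\varphi_j$ with density proportional to
$$\prod_{i<j}(\cos\varphi_i-\cos\varphi_j)^2\prod_j\cos^2(\varphi_j/2).$$
Replacing $w$ by $-w$ exchanges $\varphi=0$ with $\varphi=\pi$. These formulas give the exponents $\alpha$ in the table, which are those of the Gaussian ensembles without zero modes [2].

As an application, let $w$ be any nonempty cyclically reduced word in the labels, without constants, that is not a proper power. Consider the cyclic network of $\zeta^{-1}w$, where $|\zeta|=1$. A nonzero entry of a morphism propagates around the cycle, so it forces the labels to match along a rotation or a reflection. The network is irreducible because $w$ has no shorter period.

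A reflection of a cycle fixes a position or exchanges two adjacent ones. It cannot invert every label of a cyclically reduced word, so there is no chiral symmetry. It transposes every label exactly when $w$ is a cyclic rotation of some $vv^{\rm T}$, and then $\eta_\Theta=+1$.

A particle-hole symmetry requires $w=v\bar v$. Since $T^L=\zeta^{-1}$, it also requires $\zeta=\pm1$. In that case $\Xi=T^{L/2}$ and $\eta_\Xi=\zeta$. As $N\to\infty$ through even values, the local correlations of $w$ at $\zeta$ are therefore

- those of the Circular Orthogonal Ensemble if $w$ is a cyclic rotation of some $vv^{\rm T}$;
- those of class D if $w=v\bar v$ and $\zeta=1$, and of class C if $w=v\bar v$ and $\zeta=-1$;
- those of the Circular Unitary Ensemble in every other case.

Among these words, the construction $vv^{\rm T}$ used in [6] is thus the only source of orthogonal statistics.

## V. Summary and Outlook

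For a fixed unitary network without backscattering, the local spectral correlations at large $N\in2m\mathbb N$ are determined by the symmetry algebra (12). The color-flavor transformation gives a superintegral of fixed dimension, and the inequalities (11) confine it to the zero modes. A dimension count then selects one orbit, which depends only on the Altland–Zirnbauer classes of the irreducible parts.

The hypotheses cannot simply be dropped. Without (2), the network of $UU^{-1}$ would be allowed, and it has a deterministic spectrum. The divisibility condition excludes topological zero modes: for odd $N$, the matrix $U\bar U$ always has the eigenvalue $1$. We have not treated partial backscattering or such zero modes. Nor do our estimates give uniform control when the size of the network grows with $N$, which a study of localization would require.

## Appendix

We prove (11). All matrices here are ordinary ones, taken in one sector at a time, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Both eigenspaces of $\tau$ have dimension $d$. By (9), $\frac12DAD^\dagger$ is the diagonal block of a matrix $A$ on the eigenspace $\tau=-1$.

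In the fermionic sector, $G^\vee=G^\dagger$ and $\mathcal Q$ is a hermitian involution. Hence
$$M_0M_0^\dagger=1+R,\qquad R=\tfrac12D\mathcal QD^\dagger,\qquad\|R\|\le1.\tag{A1}$$
By (8), ${\rm Tr}\,R=\frac12{\rm Tr}\,\mathcal Q=0$.

Since $\mathcal Q^2=1$, the two diagonal blocks of $\mathcal Q$ in the eigenbasis of $\tau$ have equal Hilbert–Schmidt norm. It follows that
$$\delta_{\rm F}^2=\|\tau\mathcal Q+\mathcal Q\tau\|_2^2=8\|R\|_2^2.$$
The inequality $1+t\le e^{t-t^2/4}$ on $[-1,1]$ now gives $|{\rm Det}\,M_0|^2\le e^{-\delta_{\rm F}^2/32}$. The fermionic manifold is compact and $h=O(1/N)$, so restoring $h$ changes the left side by $O(1/N)$. As $\delta_{\rm F}$ is bounded, the second line of (11) follows.

In the bosonic sector, $H=QJ$ is positive and $JHJ=H^{-1}$, so ${\rm Det}\,H=1$. Multiplying out gives $GHG^\dagger=\frac12(\hat H+\Sigma)$. Therefore
$$M_hHM_h^\dagger=R+\tfrac12\left(1-e^{-2\,{\rm Re}\,h}\right)\ge R+c/N,\tag{A2}$$
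where now
$$R=\tfrac12D\mathcal HD^\dagger,\qquad\mathcal H=\Delta\hat H\Delta^\dagger.$$
The positive matrix $\mathcal H$ and its logarithm belong to $\mathfrak M$, and $\|\mathcal H\|$ is comparable to $\kappa$. Use subscripts $\pm$ for blocks in the eigenbasis of $\tau$, so that $R=\mathcal H_{--}$. Then (8) gives
$${\rm Tr}\,R=\tfrac12{\rm Tr}\,\mathcal H\ge c\kappa,\qquad{\rm Tr}\,(\ln\mathcal H)_{--}=\tfrac12\ln{\rm Det}\,\mathcal H=O(1/N).\tag{A3}$$

Concavity of the logarithm would already yield ${\rm Det}\,R\ge1-C/N$. This is a case of the determinant inequality behind the geometric Brascamp–Lieb inequality of Ball and Barthe [17]. We need a remainder term.

Put $B=\mathcal H_{-+}$. For $\rho\ge0$, block inversion gives
$$\big((\mathcal H+\rho)^{-1}\big)_{--}-(R+\rho)^{-1}=(R+\rho)^{-1}B\,\big((\mathcal H+\rho)^{-1}\big)_{++}B^\dagger(R+\rho)^{-1}.$$
The trace of the right side is at least $\|B\|_2^2(\|\mathcal H\|+\rho)^{-3}$. Integrating over $\rho$ from $0$ to $\infty$, we find
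$$\ln{\rm Det}\,R-{\rm Tr}\,(\ln\mathcal H)_{--}\ge\frac{\|B\|_2^2}{2\|\mathcal H\|^2}.$$
Moreover, $\sqrt8\,\|B\|_2=\|[\tau,\mathcal H]\|_2\ge\delta_{\rm B}-C\kappa/N$. Together with (A3), this gives
$$\ln{\rm Det}\,R\ge c\,\delta_{\rm B}^2/\kappa^2-C/N.\tag{A4}$$

Finally, let $r_1\ge\dots\ge r_d>0$ be the eigenvalues of $R$. Then $r_1\ge c\kappa$ by (A3), and $r_d^{\,d-1}\le{\rm Det}\,R/r_1$. Since $d\ge2$ and ${\rm Det}\,R$ is bounded below,
$${\rm Det}\,R/r_d\ge({\rm Det}\,R)^{(d-2)/(d-1)}\,r_1^{1/(d-1)}\ge c\,\kappa^{1/d}.$$
Taking determinants in (A2) now yields
$$|{\rm Det}\,M_h|^2\ge{\rm Det}\,R\,\Big(1+\frac{c}{Nr_d}\Big)\ge{\rm Det}\,R+c\,\kappa^{1/d}/N.$$
With (A4), this is the first line of (11). (q.e.d.)
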